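# Hardness of Learning Sparse Halfspaces with Malicious Noise and Correlated Irrelevant Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

An $s$-sparse halfspace in $\mathbb R^d$ with a margin can be learned efficiently from $\mathrm{poly}(s,\log d)$ samples under constant malicious noise, provided that all $d$ attributes jointly follow a mixture of logconcave distributions. We ask whether it suffices that the $s$ *relevant* attributes do. For reaching small constant error, it suffices without noise, under adversarial label noise, and with unbounded computation. We show that it does not suffice for efficient statistical query learners under malicious noise, and we locate the threshold. With attributes in $[-1,1]$ and margin $\gamma$, constant noise can be tolerated if the irrelevant attributes have pairwise correlations $O(\gamma^2/s)$. If these correlations may be $s^{\zeta}$ times larger, for any $\zeta>0$, then no efficient and attribute-efficient statistical query learner achieves error below $0.49$. When $d$ may be large, every such learner already fails at noise rate $s^{-\Omega(1)}$. For relevant attributes of bounded covariance, we also show under the noisy XOR assumption that $s\log s$ irrelevant attributes defeat every polynomial-time learner.

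## 1 Introduction

Attribute-efficient learning is meant for data in which most attributes are irrelevant, in the sense that the target does not depend on them. Its appeal is that one may record many attributes without vetting them. Winnow [Lit88], for example, learns a sparse halfspace with a margin and asks only that the irrelevant attributes be bounded.

Noise-tolerant algorithms ask for much more. Talwar [Tal20] and Shen [She25] obtained constant noise tolerance by combining a margin with a mixture of logconcave distributions. Zeng and Shen [ZS25] made this approach attribute-efficient. Their distributional assumption concerns the whole vector $x\in\mathbb R^d$, so almost all of it is an assumption about attributes that the target ignores. This suggests a question which, to our knowledge, has not been studied.

> *Does constant malicious noise tolerance survive if only the relevant attributes are well distributed?*

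**Definition 1 (Learning with malicious noise).** An instance consists of a distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$, labeled by an $s$-sparse halfspace $w^*$, and an adversary. Each example is independently drawn from $\mathcal D$ with probability $1-\eta$, and is otherwise chosen by the adversary. The learner may return any classifier $h$. Its error is $\mathrm{err}_{\mathcal D}(h)=\Pr_{\mathcal D}(h(x)\ne y)$.

We give a negative answer, even for irrelevant attributes that are very close to pure noise.

### 1.1 Main result

Let $R$ be the support of $w^*$, which is unknown to the learner. Our first two assumptions are those of [ZS25], imposed on $x_R$ alone and rescaled so that the variance bound is $1$.

**Assumption 1 (Large margin).** $\|w^*\|_2=1$, and $y\,w^*\cdot x\ge\gamma$ almost surely under $\mathcal D$, where $\gamma\ge1$.

**Assumption 2 (Relevant attributes).** The law of $x_R$ is a uniform mixture of $k\le64$ logconcave distributions, each with mean of norm at most $2\gamma$ and covariance $\preceq I$.

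**Assumption 3 (Irrelevant attributes).** Under $\mathcal D$ we have $x\in[-1,1]^d$, and $|\mathbb E[x_ix_j]|\le\lambda$ for all distinct $i,j\notin R$.

For $\lambda=1$, the irrelevant attributes are arbitrary bounded variables. Our main result is an unconditional lower bound in the statistical query (SQ) model.

**Theorem 2 (Main result).** *Fix an integer $c\ge1$ and $\zeta\in(0,\frac12)$. For suitable constants $C=C(c,\zeta,\eta)$ and $a=a(c,\zeta)>0$, consider the two regimes*

*(a) $\eta>0$ is any constant, and $d\le s^{C}$;*

*(b) $\eta=s^{-a}$, and $d\le 2^{5s}$.*

*In each regime there are infinitely many pairs $(s,d)$ such that the following holds for all $\gamma\in[\ln s,\ s^{1/2-\zeta}]$. For every SQ learner that makes at most $d^c$ queries of tolerance at least $(s\log_2 d)^{-c}$, there is an instance satisfying Assumptions 1–3 with*
$$k=2,\qquad \lambda=s^{\zeta}\cdot\frac{\gamma^2}{s},$$
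*on which the learner has error at least $0.49$ with probability at least $0.9$.*

To complement the theorem, we record what outlier removal followed by hinge loss minimization achieves. The argument is standard and is given in Appendix C.

**Proposition 3.** *Suppose Assumptions 1–3 hold, with or without logconcavity. There is a polynomial-time algorithm that uses $O\big(\frac{s^2}{\gamma^4\epsilon^2}\log\frac d\delta+\frac1\eta\log\frac1\delta\big)$ examples and, with probability $1-\delta$, returns a halfspace with error at most*
$$\epsilon+O\Big(\min\Big\{\sqrt{\eta\,(1+s\lambda/\gamma^2)},\ \ \eta\sqrt s/\gamma\Big\}\Big).$$
*It can also be run with $\mathrm{poly}(d/\epsilon)$ statistical queries of tolerance $\epsilon\gamma^2/(16s)$.*

**Remark 4 (Optimality).** For $\lambda=O(\gamma^2/s)$, Proposition 3 gives error $\epsilon+O(\sqrt\eta)$. Hence the correlation level in Theorem 2 is optimal up to the arbitrarily small power $s^\zeta$. For arbitrary irrelevant attributes and any sufficiently large polynomial budget, the best SQ noise tolerance lies between $\Omega(\gamma/\sqrt s)$ and $s^{-a}$. It is therefore polynomially small in $s$. We do not determine its exponent.

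**Remark 5 (Adversarial label noise).** If only labels are corrupted, hinge loss minimization gives error $\epsilon+O(\sqrt\eta)$ for every $\lambda$ (Appendix C). Irrelevant attributes thus create a superpolynomial SQ gap between label noise and malicious noise.

**Remark 6 (Unbounded computation).** Minimizing disagreements over sparse halfspaces gives error $\epsilon+O(\eta)$ from $\tilde O(s\log d/\epsilon)$ examples under any distribution [KL93]. The obstacle in Theorem 2 is therefore computational.

Our second lower bound applies to all polynomial-time algorithms, attribute-efficient or not. It drops logconcavity and keeps the bounds on the means and covariances. When *all* attributes form such a mixture and $\gamma$ is a large constant, constant noise can still be tolerated [AZ26].

**Theorem 7 (Hardness for all efficient learners).** *Suppose that noisy XOR is hard (Assumption 4 in Appendix B). For all integers $c,\gamma\ge1$ and every constant $\eta>0$, there is a constant $C$ with the following property. No polynomial-time learner using at most $s^c$ examples achieves error at most $0.49$ with probability $2/3$ on all instances in $[-1,1]^d$, with $d\le Cs$, that satisfy Assumption 1 and Assumption 2 without logconcavity. In particular, there is no polynomial-time learner even when $d\le s\log s$.*

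### 1.2 Technical contributions

**Independent views of one hidden variable.** We want the relevant attributes to be independent weak votes for the label. Yet they must be produced by a procedure that does not know which attributes are relevant. We hide a discrete variable $g$ along a secret direction of a Gaussian vector. Each attribute guesses the secret on one hyperplane of $\mathbb F_q^m$ and measures the Gaussian vector along its guess. The correct guesses are the relevant attributes. The hyperplanes are pairwise independent, and this makes the correct measurements exactly independent given $g$.

**Decoding only the likely values.** The variable $g$ matches $T$ Gaussian moments given the label, which forces a tolerance of $q^{-\Omega(T)}$. However, all but an $\eta$ fraction of its mass lies on about $L=\sqrt{T\log(1/\eta)}$ points. We construct a function of size $q^{O(L)}$ that turns one measurement into an unbiased estimate of the label on these points. Sparsity $s=q^{O(L)}$ then suffices for a large margin, and the remaining points become the malicious examples. The lower bound comes from the gap between $L$ and $T$.

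**A secret with few local views.** There must be far fewer attributes than secrets. We take the secret to be a low-degree polynomial, whose restriction to a hyperplane has far fewer coefficients than the polynomial itself. This keeps $d$ polynomial in $s$.

### 1.3 Related works

Malicious noise was studied systematically by Kearns and Li [KL93]. With a margin alone, boosting tolerates a noise rate roughly proportional to the normalized margin [Ser03]. This corresponds to the second term of Proposition 3. The stronger guarantees of [KLS09, ABL17, SZ21, She25, ZS25, AZ26] constrain the joint law of all attributes.

Known lower bounds for robust sparse estimation under Gaussian designs raise the sample complexity to a fixed power of $s$ [DKS17, BB20, LN24]. Li [Li26] proves barriers for reweighted hinge loss methods that use low-degree certificates. These results do not rule out attribute-efficient learning.

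The closest earlier result is Daniely's hardness of agnostically learning halfspaces, which holds with a margin and has an SQ version [Dan16]; see also [DK22]. Those constructions do not bound the covariance of the target's attributes in terms of the margin. Our instances satisfy such a bound, so they become easy once the irrelevant attributes are deleted.

We borrow several tools. Interpolating only the central values of a concentrated variable is Daniely's idea, and Theorem 7 starts from his polynomial. The hidden-direction method is from [DKS17]. The use of two consecutive Gauss–Hermite rules as two classes is from [BPR18], and the counting argument for queries follows [FGRVX17]. Listing all local views of a secret is familiar from probabilistically checkable proofs [FGLSS96, RS97].

## 2 Preliminaries

**Statistical queries.** An SQ learner [Kea98] accesses a corrupted distribution $P=(1-\eta)\mathcal D+\eta\mathcal N$, where the adversary fixes $\mathcal N$ in advance. It submits functions $\phi(x,y)\in[-1,1]$ and receives $\mathbb E_P\phi$ up to an adversarial error, bounded by the tolerance. A budget of $\mathrm{poly}(d)$ queries models computational efficiency. A tolerance of $1/\mathrm{poly}(s,\log d)$ models attribute efficiency. Since the adversary may return clean examples, hardness at one noise rate implies hardness at all larger rates.

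**Signed examples.** We describe an example by a random vector $z$ and set $(x,y)=(yz,y)$ for an independent uniform sign $y$. Then $y\,w\cdot x=w\cdot z$, and the two classes have the laws of $z$ and $-z$. If $z$ is symmetric, then $y$ is independent of $x$.

**Other notations.** $\mathrm{He}_n$ is the monic Hermite polynomial of degree $n$ for $N(0,1)$, and $\mathrm{he}_n=\mathrm{He}_n/\sqrt{n!}$. The facts we need about them are in Appendix D. For a matrix $H$, $\|H\|_1$ is the sum of the absolute values of its entries.

## 3 Construction

The parameters are a prime $q$ and integers $m\ge2$, $T\ge3$ and $1\le L\le T$. We set
$$s=q^{m-1},\qquad \rho=q^{-1/2},\qquad B=(540\,qT/L)^L,\qquad \theta=\frac{9\gamma}{2\sqrt s}.$$
We assume throughout that $\gamma\ge3$ and $\theta B\le1$. Proofs omitted from this section and the next are in Appendix A.

### 3.1 The hidden variable

Let $A_+$ and $A_-$ be the Gauss–Hermite quadrature distributions on the zeros of $\mathrm{He}_T$ and $\mathrm{He}_{T-1}$, respectively. We call all these zeros *nodes*. A node $g$ is *central* if $|g|\le L/\sqrt T$.

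**Lemma 8.** *The $2T-1$ nodes are pairwise at distance at least $T^{-1/2}$. For each $A\in\{A_+,A_-\}$:*

1. *$\mathbb E_A\,\mathrm{he}_n=0$ for $1\le n\le T$, and $(\mathbb E_A\,\mathrm{he}_n)^2\le2$ for all $n$;*
2. *a draw from $A$ is central with probability at least $1-2e^{-L^2/(2T)}$.*

Let $\chi(g)=1$ on the support of $A_+$ and $\chi(g)=-1$ on the support of $A_-$. The next lemma recovers $\chi(g)$, in expectation, from one noisy measurement of a central node.

**Lemma 9 (Unbiased decoding).** *There is a function $\psi:\mathbb R\to[-B,B]$ such that, for every central node $g$,*
$$\mathbb E_{\xi\sim N(0,1)}\,\psi\big(\rho g+\sqrt{1-\rho^2}\,\xi\big)=\chi(g).$$

### 3.2 Attributes as local views

Let $\Omega=\mathbb F_q^m$. For $j\in\mathbb F_q^{m-1}$, define the affine hyperplane
$$\Pi_j=\{p\in\Omega:\ (1,j)\cdot p=1\}.$$
There are $s$ of them, and their normal vectors are pairwise linearly independent. Hence
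$$|\Omega|=qs,\qquad|\Pi_j|=s,\qquad|\Pi_i\cap\Pi_j|=s/q\ \ (i\ne j),\qquad 0\notin\Pi_j.\tag{3.1}$$

Let $\Gamma$ be a finite alphabet. Let $\mathcal C$ be a set of functions $\Omega\to\Gamma$, any two of which agree on at most an $\omega\le\frac12$ fraction of $\Omega$. We choose $\mathcal C$ in Section 4.3.

There is one attribute for every pair $(j,b)$ such that $b$ is the restriction to $\Pi_j$ of a member of $\mathcal C$. Let $d\ge s$ be their number. A secret $f\in\mathcal C$ determines the relevant set and the target:
$$R=\{(j,f|_{\Pi_j}):\ j\in\mathbb F_q^{m-1}\},\qquad w^*=\mathbf 1_R/\sqrt s.$$
Using the standard basis of $\mathbb R^{\Omega\times\Gamma}$, define the unit vectors
$$v_f=\frac1{\sqrt{qs}}\sum_{p\in\Omega}e_{p,f(p)},\qquad u_{j,b}=\frac1{\sqrt s}\sum_{p\in\Pi_j}e_{p,b(p)}.$$

> **Algorithm 1: Sampling from the corrupted distribution $P_f$**
>
> 1. Draw $g\sim\frac12(A_++A_-)$ and set $\chi=\chi(g)$.
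> 2. Draw a standard Gaussian $Z\in\mathbb R^{\Omega\times\Gamma}$ and set $G=g\,v_f+Z-\langle Z,v_f\rangle v_f$.
> 3. For each attribute let $U_{j,b}=\langle u_{j,b},G\rangle$. Independently draw $z_{j,b}\in[-1,1]$ with density $t\mapsto\frac12\big(1+\theta\chi\,\psi(U_{j,b})\,t\big)$.
> 4. Return $(yz,y)$ for a uniform sign $y$.

Step 3 is well defined because $\theta B\le1$. Steps 3 and 4 make no use of $f$.

Let $E$ be the event that $g$ is central and $w^*\cdot z\ge\gamma$. The clean distribution $\mathcal D_f$ is the law of the output given $E$. Outputs outside $E$ are supplied by the adversary.

## 4 Analysis

Section 4.1 verifies the assumptions, and Section 4.2 bounds what a query can reveal. Section 4.3 proves the main theorem.

### 4.1 The clean distribution

**Lemma 10 (Independent votes).** *Given any central node $g$, the coordinates of $z_R$ are independent, each with density $\frac12(1+\theta t)$ on $[-1,1]$.*

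*Proof.* Write $u_j$ and $U_j$ for the vector and the measurement of the relevant attribute on $\Pi_j$. By (3.1), $\langle u_j,v_f\rangle=\rho$, and $\langle u_i,u_j\rangle=\rho^2$ for $i\ne j$. So the vectors $u_j-\rho v_f$ are pairwise orthogonal, with squared norm $1-\rho^2$. Since
$$U_j=\rho g+\langle u_j-\rho v_f,Z\rangle,$$
the $U_j$ are independent $N(\rho g,1-\rho^2)$ variables given $g$. Now average the density in Step 3 over $U_j$, and use Lemma 9 and $\chi^2=1$. ∎

**Lemma 11 (Validity of the instance).** *For every $f\in\mathcal C$:*

1. *$\Pr(E)\ge1-2e^{-L^2/(2T)}-e^{-\gamma^2/8}$.*
2. *$\mathcal D_f$ satisfies Assumptions 1–3 with $k=2$ and $\lambda=\frac94\gamma^2B^2/s$.*
3. *Let $J$ be any set of irrelevant attributes. Replacing $x_J$ by independent uniform variables on $[-1,1]$ changes the law of $(x_J,x_R,y)$ under $\mathcal D_f$ by at most $(e^{7\gamma^2B^2|J|/s}-1)^{1/2}$ in total variation.*

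We will have $B\le s^{\zeta/3}$. Part 3 then says that any $s^{1-\zeta}/\gamma^2$ irrelevant attributes are jointly within $o(1)$ of pure noise.

### 4.2 Query analysis

Define a reference distribution $P_0$ by running Steps 3 and 4 with a standard Gaussian $G$ and an independent uniform sign $\chi$. Changing the sign of $\chi$ reflects the law of $z$. Thus $z$ is symmetric, and $y$ is independent of $x$ under $P_0$.

**Lemma 12 (A query eliminates few secrets).** *Suppose $\tau^2\ge4\omega^T$. For every query $\phi$, at most $4qs/\tau^2$ secrets $f\in\mathcal C$ satisfy $|\mathbb E_{P_f}\phi-\mathbb E_{P_0}\phi|>\tau$.*

### 4.3 Proof of Theorem 2

We may assume $\eta\le1/200$. Below we choose parameters, with $s\to\infty$, such that
$$2e^{-L^2/(2T)}\le\eta/2,\qquad B\le s^{\zeta/3},\qquad\omega^T\le s^{-7c},\qquad|\mathcal C|\ge d^{10c}.\tag{4.1}$$
We first show that (4.1) implies the theorem for large $s$.

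Since $\ln s\le\gamma\le s^{1/2-\zeta}$, we have $\gamma\ge3$, $\theta B\le1$ and $e^{-\gamma^2/8}\le\eta/2$. By Lemma 11, $P_f$ is a corruption of $\mathcal D_f$ at rate at most $\eta$. Moreover, $\mathcal D_f$ satisfies the assumptions with $\lambda=s^\zeta\gamma^2/s$.

Set $\tau=s^{-3c}$. Then $\tau^2\ge4\omega^T$, and $\tau\le(s\log_2d)^{-c}$ in both regimes. The oracle for $f$ answers $\mathbb E_{P_0}\phi$ whenever this is within $\tau$ of $\mathbb E_{P_f}\phi$, and answers exactly otherwise.

Fix the learner's random bits and run it on the answers $\mathbb E_{P_0}\phi$. This produces at most $d^c$ queries and a classifier $h$. Add $y\,h(x)$ as one more query. By Lemma 12 and $q\le s\le d$, the number of secrets for which one of these queries deviates by more than $\tau$ is at most
$$(d^c+1)\cdot4qs\cdot s^{6c}\le8d^{7c+2}\le|\mathcal C|/10.$$
For every other $f$, the learner returns this same $h$, and $|\mathbb E_{P_f}[y\,h(x)]|\le\tau$. Therefore
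$$\mathrm{err}_{\mathcal D_f}(h)\ge\mathrm{err}_{P_f}(h)-\eta\ge\tfrac12-\tfrac\tau2-\eta\ge0.49.$$
Averaging over the random bits gives one $f$ for which this happens with probability at least $0.9$.

**Parameters for (a).** Let $L$ be a large constant, and set
$$m=1+\lceil6L/\zeta\rceil,\qquad T=14c(m-1),\qquad r=20cm.$$
Then $L^2/(2T)\ge\zeta L/(196c)$, so the first condition of (4.1) holds if $L$ is large enough. Now let the prime $q$ tend to infinity. Eventually $B\le q^{2L}\le s^{\zeta/3}$.

Take $\Gamma=\mathbb F_q$, and let $\mathcal C$ consist of the polynomials of total degree at most $r$. By the Schwartz–Zippel lemma we may take $\omega=r/q\le q^{-1/2}$. This gives $\omega^T\le s^{-7c}$.

Let $n_1=\binom{m+r}{m}$ and $n_0=\binom{m-1+r}{m-1}$, so that $m\le n_0=\frac{m}{m+r}n_1\le n_1/(20c)$. For $q>r$ we have $|\mathcal C|=q^{n_1}$. A restriction to a hyperplane is a polynomial of degree at most $r$ in $m-1$ variables, so $d\le sq^{n_0}\le q^{2n_0}$. It follows that $|\mathcal C|\ge d^{10c}$, and that $d\le s^C$ with $C=2n_0$.

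**Parameters for (b).** Fix a prime $q\ge50c$ and let $m\to\infty$. Take $|\Gamma|=16$ and $\omega=\frac12$. At most $2^{qs}16^{qs/2}=8^{qs}$ functions agree with a given one on more than half of $\Omega$. A greedy choice therefore gives $|\mathcal C|\ge2^{qs}$. Since $d\le s\,16^s\le2^{5s}$, we get $|\mathcal C|\ge d^{10c}$.

Set $T=\lceil7c\log_2s\rceil$, so that $\omega^T\le s^{-7c}$. Set $L=\lceil\kappa T\rceil$ for a small constant $\kappa>0$. For large $s$,
$$B\le(540q/\kappa)^{2\kappa T}\le s^{16c\kappa\log_2(540q/\kappa)},$$
which is at most $s^{\zeta/3}$ if $\kappa=\kappa(c,\zeta)$ is small enough. Finally,
$$2e^{-L^2/(2T)}\le2e^{-\kappa^2T/2}\le2s^{-2\kappa^2}.$$
So (4.1) holds with $\eta=s^{-a}$ and $a=\kappa^2$. ∎

## 5 Conclusion

Efficient learning at a constant malicious noise rate depends on the distribution of attributes that the target never uses. For SQ learners the critical correlation is $\gamma^2/s$, up to an arbitrarily small power of $s$. We leave three questions open. What is the exponent of the best noise tolerance for arbitrary irrelevant attributes? Does Theorem 7 hold with logconcave relevant attributes? Does hardness persist when the irrelevant attributes have an arbitrary law but are exactly independent of $(x_R,y)$?

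## A Omitted Proofs

### A.1 Proof of Lemma 8

Let $F=\mathrm{He}_T$, with zeros $r_1,\dots,r_T$. The zeros of $\mathrm{He}_{T-1}$ are those of $F'$, and they strictly interlace the $r_i$. At such a zero $x$, the Hermite equation gives $F''(x)=-TF(x)$. Hence
$$\sum_{i=1}^T\frac1{(x-r_i)^2}=-\Big(\frac{F'}{F}\Big)'(x)=-\frac{F''(x)}{F(x)}=T.$$
So $|x-r_i|\ge T^{-1/2}$ for all $i$. By interlacing, this separates all consecutive nodes.

Let $A$ be the rule with $\ell\in\{T-1,T\}$ nodes. It is exact up to degree $2\ell-1\ge T$, which gives $\mathbb E_A\mathrm{he}_n=0$ for $1\le n\le T$.

For $\beta\in\mathbb R$, let $Q$ be the polynomial of degree at most $2\ell-1$ that matches $e^{\beta x}$ and its derivative at the nodes of $A$. The $2\ell$-th derivative of $e^{\beta x}$ is nonnegative. The remainder formula for Hermite interpolation therefore gives $Q(x)\le e^{\beta x}$ on $\mathbb R$. Thus
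$$\mathbb E_Ae^{\beta g}=\mathbb E_AQ=\mathbb E_{N(0,1)}Q\le e^{\beta^2/2}.$$
Part 2 follows from the Chernoff bound. With $\xi\sim N(0,1)$, Cramér's inequality also gives
$$|\mathbb E_A\mathrm{he}_n|\le\mathbb E_Ae^{g^2/4}=\mathbb E_\xi\mathbb E_Ae^{\xi g/\sqrt2}\le\mathbb E_\xi e^{\xi^2/4}=\sqrt2.\qquad∎$$

### A.2 Proof of Lemma 9

Let $g_0<\dots<g_n$ be the central nodes. By Lemma 8, $n\le2L$. Place them on the unit circle by setting $\sigma_l=\exp(\mathrm i\,g_l/\sqrt{qL})$. Their arguments differ by at most $2\sqrt{L/(qT)}<\pi$, so
$$|\sigma_l-\sigma_{l'}|\ge\frac2\pi\cdot\frac{|g_l-g_{l'}|}{\sqrt{qL}}\ge\frac{2\,|l-l'|}{\pi\sqrt{qLT}}.$$
Consider the Lagrange polynomial
$$Q(\sigma)=\sum_{l=0}^n\chi(g_l)\prod_{l'\ne l}\frac{\sigma-\sigma_{l'}}{\sigma_l-\sigma_{l'}}=\sum_{j=0}^nQ_j\sigma^j.$$
The coefficients of each numerator $\prod_{l'\ne l}(\sigma-\sigma_{l'})$ have absolute sum at most $2^n$. Therefore
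$$\sum_j|Q_j|\le\sum_{l=0}^n\frac{(\pi\sqrt{qLT})^n}{l!\,(n-l)!}=\frac{(2\pi\sqrt{qLT})^n}{n!}\le\frac{(2\pi\sqrt{qLT})^{2L}}{(2L)!}\le\Big(\frac{\pi^2e^2qT}{L}\Big)^{L}.$$
The second inequality uses $n\le2L\le2\pi\sqrt{qLT}$, and the last uses $(2L)!\ge(2L/e)^{2L}$. Define
$$\psi(t)=\mathrm{Re}\sum_{j=0}^nQ_j\exp\Big(\frac{j^2(1-\rho^2)}{2L}\Big)\exp\Big(\frac{\mathrm i\,jt}{\sqrt L}\Big).$$
The first exponential is at most $e^{2L}$, and $\pi^2e^4<540$. Hence $|\psi|\le B$. Averaging over $\xi$ at $t=\rho g+\sqrt{1-\rho^2}\,\xi$ cancels that exponential and leaves $\mathrm{Re}\,Q(e^{\mathrm ig/\sqrt{qL}})$. At a central node this equals $\chi(g)$. ∎

### A.3 Proof of Lemma 11

Condition on $g$ being central. By Lemma 10, the coordinates of $z_R$ are independent, with mean $\theta/3$ and variance at most $1/3$. The mean vector is $\frac32\gamma\,w^*_R$. Hoeffding's inequality gives $\Pr(w^*\cdot z<\gamma)\le e^{-\gamma^2/8}\le\frac12$. Together with Lemma 8, this proves part 1.

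Given $E$, the density of $z_R$ is proportional to $\prod_j(1+\theta t_j)$ on the convex set
$$\Big\{t\in[-1,1]^s:\ \sum_jt_j\ge\gamma\sqrt s\Big\}.$$
It is therefore logconcave. Conditioning on an event of probability at least $\frac12$ at most doubles second moments. So for every unit vector $u$,
$$\mathbb E\big[\langle u,\ z_R-\tfrac32\gamma w_R^*\rangle^2\ \big|\ E\big]\le\tfrac23.$$
Hence the conditional covariance is $\preceq I$, and the conditional mean has norm at most $\frac32\gamma+1\le2\gamma$. The law of $x_R$ is the uniform mixture of this law and its reflection, which gives Assumption 2. Assumption 1 holds by the definition of $E$.

Now condition on $(g,G,z_R,y)$, which determines whether $E$ holds. The irrelevant coordinates of $x$ are then independent, with densities $\frac12(1+\beta_it)$ for some $|\beta_i|\le\theta B$. The product of any two of their means has absolute value at most $(\theta B/3)^2=\frac94\gamma^2B^2/s$. This completes part 2.

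Under the same conditioning, the chi-squared divergence of $x_J$ from the uniform law is at most $(1+\theta^2B^2/3)^{|J|}-1$. Since $\theta^2/3\le7\gamma^2/s$, and total variation is at most the square root of this divergence, part 3 follows. ∎

### A.4 Proof of Lemma 12

Obtain $G'$ and $v'_f$ from $G$ and $v_f$ by deleting the coordinates in $\{0\}\times\Gamma$. No hyperplane $\Pi_j$ contains $0$. So Steps 3 and 4 are a randomized function of $(G',\chi)$, and this function does not depend on $f$. After averaging over its randomness, we may regard $\phi$ as a $[-1,1]$-valued function of $(G',\chi)$. Inner products of functions below are taken under the reference law, in which $G'$ is standard Gaussian and $\chi$ is an independent uniform sign.

Let $\alpha=\|v_f'\|_2=\sqrt{1-1/(qs)}$. Under $P_f$, the sign $\chi$ is uniform. Given $\chi$, the component of $G'$ along $v'_f/\alpha$ has the law of $\alpha g+\sqrt{1-\alpha^2}\,\xi$, where $g\sim A_\chi$ and $\xi\sim N(0,1)$. The orthogonal component is an independent standard Gaussian. By Mehler's formula and Lemma 8, the likelihood ratio with respect to the reference law is $1+\Delta_f$, where
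$$\Delta_f(G',\chi)=\sum_{n>T}\alpha^n\,(\mathbb E_{A_\chi}\mathrm{he}_n)\ \mathrm{he}_n\big(\langle v'_f,G'\rangle/\alpha\big).$$
Put $c_n=\frac12\big((\mathbb E_{A_+}\mathrm{he}_n)^2+(\mathbb E_{A_-}\mathrm{he}_n)^2\big)\le2$. Then
$$\langle\Delta_f,\Delta_{f'}\rangle=\sum_{n>T}c_n\langle v'_f,v'_{f'}\rangle^n.$$
For $f=f'$, this is at most $2/(1-\alpha^2)=2qs$. For $f\ne f'$ we have $0\le\langle v'_f,v'_{f'}\rangle\le\omega\le\frac12$, so it lies in $[0,2\omega^T]$.

Suppose that $M$ secrets satisfy $|\langle\Delta_f,\phi\rangle|>\tau$. Summing over them with the appropriate signs and applying Cauchy–Schwarz,
$$M^2\tau^2\le\Big\|\sum_f\pm\Delta_f\Big\|^2\le2qsM+2\omega^TM^2\le2qsM+\tfrac12\tau^2M^2.$$
Hence $M\le4qs/\tau^2$. ∎

## B Hardness for All Polynomial-Time Learners

A *planted $K$-XOR sample* with secret $a\in\{\pm1\}^N$ and noise rate $\nu$ is a tuple $(I_1,\dots,I_K,Y)$. The indices $I_i$ are independent and uniform in $[N]$. The bit is $Y=e\prod_ia_{I_i}$, where the independent sign $e$ equals $-1$ with probability $\nu$. In a *random sample*, $Y$ is instead an independent uniform sign.

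**Assumption 4 (Noisy XOR).** There is $\beta_0>0$ such that the following holds for every $\nu\in(0,\frac12)$ and every sufficiently large constant $K$. No randomized $\mathrm{poly}(N)$-time algorithm distinguishes $N^{\beta_0K}$ planted samples with a uniform secret from as many random samples, with advantage $1/3$ for all large $N$.

This is the usual assumption on sparse parities with noise. See [Ale03, Dan16] for closely related forms and [KMOW17] for evidence. Known algorithms need about $N^{K/2}$ samples. As usual, a polynomial-time learner must return a classifier that can be evaluated in polynomial time.

*Proof of Theorem 7.* We may assume $\eta\le1/200$. Set $\nu=\eta/2$ and $L=\lceil\sqrt{2K\ln(4/\eta)}\rceil$. Take $K$ so large that Assumption 4 applies, $L\le K$, and $3cL\le\beta_0K$. We convert each XOR sample into one signed example, without using $a$.

**Step 1: a linear form that equals one.** For $u\in\{\pm1\}^K$, the parity $\prod_iu_i$ is a function of $\sum_iu_i$. This sum takes at most $L+1$ values in $[-L,L]$. As in [Dan16], interpolation gives a polynomial $Q(u)=\sum_{|J|\le L}Q_J\prod_{i\in J}u_i$ that equals the parity whenever $|\sum_iu_i|\le L$. The number $W=\sum_J|Q_J|\ge1$ does not depend on $N$.

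For each $J$, fix a set $J^+$ of size $L$ with $J\subseteq J^+\subseteq[K]$. Given a sample, draw uniform signs $\varepsilon_1,\dots,\varepsilon_K$ and put $Y'=Y\prod_i\varepsilon_i$. For $\iota\in[N]^{J^+}$ define
$$X(J,\iota)=Y'\,Q_J\prod_{i\in J}\varepsilon_i\cdot\mathbf 1\{I_{J^+}=\iota\},\qquad v(J,\iota)=\prod_{i\in J}a_{\iota_i}.$$
Choose a prime $p\in[2^KN^L,\,2^{K+1}N^L]$. Index $X$ and $v$ by $\mathbb F_p$, padding $X$ with zeros and $v$ with ones. Note that $\|X\|_1=W$.

Entries of $X$ with different $J$ have product of mean zero, because of the signs $\varepsilon_i$. Distinct entries with the same $J$ are never both nonzero. So $\mathbb E[XX^\top]$ is diagonal, with entries at most $W^2N^{-L}$. That is,
$$\mathbb E[XX^\top]\preceq\frac\Lambda p\,I,\qquad\Lambda:=2^{K+1}W^2.\tag{B.1}$$

In the planted case, the signs $u_i=\varepsilon_ia_{I_i}$ are uniform and independent, and $Y'=e\prod_iu_i$. Let $E$ be the event that $e=1$ and $|\sum_iu_i|\le L$. By Hoeffding's inequality, $\Pr(E)\ge1-\eta$. On $E$ we have $\langle v,X\rangle=Y'Q(u)=1$.

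**Step 2: reducing the covariance.** Let $t=\lceil5\gamma^2\Lambda\rceil$. This is a constant, so $t<p$ for large $N$. For each $j=(\alpha,\beta)\in\mathbb F_p\times(\mathbb F_p\setminus\{0\})$ and each $b\in\{\pm1\}^t$, create the attribute
$$z_{j,b}=\frac{3\gamma}{2t}\sum_{l=1}^tb_l\,X(\alpha+l\beta).$$
The points $\alpha+l\beta$ are distinct, so $|z_{j,b}|\le3\gamma W/(2t)\le1$. For each $j$, the relevant attribute is the one with $b_l=v(\alpha+l\beta)$ for all $l$. Thus $s=p(p-1)$ and $d=Cs$ with $C=2^t$. Let $w^*=\mathbf 1_R/\sqrt s$.

For a function $F:\mathbb F_p\to\mathbb R$, let $F_0$ be $F$ minus its average. Define the linear map $\mathcal A$ by
$$(\mathcal AF)_j=\frac1t\sum_{l=1}^tF_0(\alpha+l\beta).$$
For uniform $j$ and $l\ne l'$, the pair $(\alpha+l\beta,\ \alpha+l'\beta)$ is uniform among pairs of distinct points. The summands therefore have mean zero and nonpositive pairwise covariances. It follows that
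$$\mathcal AF\perp\mathbf 1,\qquad\|\mathcal AF\|_2^2\le s\cdot\frac{\|F_0\|_2^2}{pt}\le\frac pt\,\|F\|_2^2.\tag{B.2}$$

Now take $F(i)=v(i)X(i)$. On $E$ its entries sum to $1$, so
$$z_R=\frac{3\gamma}{2}\sqrt{1-1/p}\;w_R^*+\frac{3\gamma}2\,\mathcal AF.$$
In particular, $\gamma\le w^*\cdot z\le\frac32\gamma$ on $E$. The bound (B.1) also holds for $F$. Combining it with (B.2) and $\Pr(E)\ge\frac12$,
$$\frac{9\gamma^2}4\,\mathbb E\big[(\mathcal AF)(\mathcal AF)^\top\ \big|\ E\big]\preceq\frac{9\gamma^2\Lambda}{2t}\,I\preceq I.$$
Given $E$, the vector $z_R$ thus has covariance $\preceq I$, and its mean has norm at most $(\frac94\gamma^2+1)^{1/2}\le2\gamma$. The law of $(yz,y)$ given $E$ is therefore a clean distribution of the required kind. The examples outside $E$ are malicious noise of rate at most $\eta$.

**Step 3: the distinguisher.** Run the supposed learner, within its time bound, on $s^c$ converted samples. Estimate the error of its classifier on a large constant number of fresh converted samples. Since $s\le(2^{K+1}N^L)^2$ and $3cL\le\beta_0K$, this uses at most $N^{\beta_0K}$ samples for large $N$.

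In the planted case, with probability at least $2/3$ the error on fresh examples is at most $0.49+\eta\le0.495$. In the random case $z$ is symmetric, so every classifier has error exactly $\frac12$. The estimate separates these two values with probability at least $0.9$. The advantage is at least $0.6-0.1>1/3$, which contradicts Assumption 4.

For the last assertion, a polynomial-time learner for $d\le s\log s$ uses at most $s^c$ examples for some $c$, and $Cs\le s\log s$ for large $s$. ∎

## C Learning with Weakly Correlated Irrelevant Attributes

We use the convex sets of [BDLS17, SZ21, ZS25],
$$\mathcal W=\{w:\|w\|_2\le1,\ \|w\|_1\le\sqrt s\},\qquad\mathcal M=\{H\succeq0:\ \mathrm{tr}\,H\le1,\ \|H\|_1\le s\},$$
and the hinge loss $\ell(w)=\max\{0,1-y\,w\cdot x/\gamma\}$. We write the outlier removal as a weighted filter [DK23], so that it is visibly an SQ algorithm. Examples outside the cube are malicious, and we replace them by $(0,1)$. Put $\bar\sigma^2=13\gamma^2+2s\lambda$ and $\tau=\epsilon\gamma^2/(16s)$, and note that $\gamma\le\sqrt s$.

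> **Algorithm 2: Filtering and hinge loss minimization on a distribution $P$**
>
> 1. Start with the weight function $\pi\equiv1$.
> 2. Estimate the entries of $\mathbb E_P[\pi(x)xx^\top]$ to within $\tau$, obtaining $\hat M$. Find $H\in\mathcal M$ that maximizes $\langle H,\hat M\rangle$ to within $\bar\sigma^2$.
> 3. If $\langle H,\hat M\rangle\ge3\bar\sigma^2$, multiply $\pi(x)$ by $1-x^\top Hx/s$ and return to Step 2.
> 4. Return $\hat w\in\mathcal W$ that minimizes $\mathbb E_P[\pi\,\ell(w)]$ to within $\epsilon/4$.

*Proof of Proposition 3.* We may assume $\eta\le\frac14$ and $\epsilon\le1$. Assumption 2 gives $\mathbb E[x_Rx_R^\top]\preceq5\gamma^2I$. Splitting $x$ into its relevant and irrelevant parts, we obtain for every $H\in\mathcal M$
$$\mathbb E_{\mathcal D}[x^\top Hx]\le2\cdot5\gamma^2+2(1+s\lambda)\le\bar\sigma^2-\gamma^2.\tag{C.1}$$

Suppose that $P$ is the sum of a dirty measure of mass at most $2\eta$ and a clean measure. Suppose also that the clean measure satisfies the margin condition and integrates $x^\top Hx$ to at most $\bar\sigma^2$ for every $H\in\mathcal M$. In the SQ model this holds by (C.1).

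On the cube, $0\le x^\top Hx\le s$, so the weights stay in $[0,1]$. The error in $\langle H,\hat M\rangle$ is at most $s\tau\le\bar\sigma^2$. Each update therefore removes mass at least $2\bar\sigma^2/s$, of which at most $\bar\sigma^2/s$ is clean. So there are at most $s$ updates, and the total clean mass removed is at most $2\eta$.

At termination, $\mathbb E_P[\pi\,(w^*\cdot x)^2]\le5\bar\sigma^2$, because $w^*w^{*\top}\in\mathcal M$. Clean examples have $\ell(w^*)=0$. On dirty examples we use either Cauchy–Schwarz or $|w^*\cdot x|\le\sqrt s$. This gives
$$\mathbb E_P[\pi\,\ell(w^*)]\le2\eta+\gamma^{-1}\min\{\sqrt{10\eta}\,\bar\sigma,\ 2\eta\sqrt s\}=:\Phi.$$

Step 4 can be carried out by $O(d/\epsilon^2)$ iterations of projected subgradient descent. Each coordinate of a subgradient is known to within $\tau/\gamma$. This adds at most $2\sqrt s\,\tau/\gamma\le\epsilon/8$ to the optimization error.

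The clean measure has mass at least $\frac12$. Hence the ramp loss $\min\{1,\ell(\hat w)\}$ has clean average at most $2(\Phi+2\eta+\epsilon/4)$. The ramp loss bounds the classification error, so the SQ claim follows.

For the sample version, let $P$ be the empirical distribution. With the stated sample size, the following three events hold together with probability $1-\delta$.

- The dirty fraction is at most $2\eta$, by the Chernoff bound.
- Every entry of the clean empirical second moment matrix is within $\gamma^2/s$ of its mean, by Hoeffding's inequality. Together with (C.1), this gives the required bound on $x^\top Hx$.
- The true ramp loss exceeds the clean empirical one by at most $\epsilon/2$ throughout $\mathcal W$, by Lemma 14.

The argument above then gives the claimed error. ∎

**Adversarial label noise.** Suppose that $x$ keeps its clean marginal under $P$, and that the label is wrong with probability at most $\eta$. Then $\mathbb E_P(w^*\cdot x)^2\le5\gamma^2$ holds with no filtering. By Cauchy–Schwarz, $\mathbb E_P\,\ell(w^*)\le\eta+\sqrt{5\eta}$. Step 4 with $\pi\equiv1$ therefore gives error at most $2\eta+\sqrt{5\eta}+\epsilon$, for every $\lambda$. This proves Remark 5.

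## D Useful Lemmas

**Lemma 13 (Hermite polynomials; [Sze39], and [Ind61] for part 3).**

1. *$\mathrm{He}_n$ has $n$ simple real zeros, $\mathrm{He}_n'=n\,\mathrm{He}_{n-1}$, and $\mathrm{He}_n''-x\,\mathrm{He}_n'+n\,\mathrm{He}_n=0$.*
2. *(Gauss–Hermite quadrature.) There is a probability distribution on the zeros of $\mathrm{He}_n$, with positive weights, that agrees with $N(0,1)$ on all polynomials of degree at most $2n-1$.*
3. *(Cramér's inequality.) $|\mathrm{he}_n(x)|\le e^{x^2/4}$ for all $n$ and $x$.*
4. *(Mehler's formula.) For $|\alpha|<1$, the density of $N(\alpha g,1-\alpha^2)$ with respect to $N(0,1)$ is $\sum_{n\ge0}\alpha^n\mathrm{he}_n(g)\,\mathrm{he}_n(\cdot)$.*
5. *For unit vectors $u,v$ and a standard Gaussian $G$, $\mathbb E[\mathrm{he}_n(u\cdot G)\,\mathrm{he}_{n'}(v\cdot G)]=\mathbf 1\{n=n'\}\,(u\cdot v)^n$.*

**Lemma 14 (Uniform convergence; [KST08]).** *Let $\varphi:\mathbb R\to[0,1]$ be $1$-Lipschitz, and draw $n$ i.i.d. examples from a distribution on $[-1,1]^d\times\{\pm1\}$. With probability $1-\delta$, for all $w$ with $\|w\|_1\le b$, the mean of $\varphi(y\,w\cdot x)$ exceeds its empirical mean by at most*
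$$2b\sqrt{\frac{2\ln(2d)}n}+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$
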